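\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}
\def\T{^{\top}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\B{\mathcal{B}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\z{\mathbf{z}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\diam}{diam}

\title{Collision-Free Set Aggregation of Lagrangian Systems over Switching Graphs: Boundedness and Sharp Thresholds on the Target Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ Lagrangian systems that must enter the bounded intersection of their private convex target sets without colliding, while communicating over an undirected, uniformly jointly connected graph. We first answer a boundedness question that Meng et al.\ raised for their model-free control law. If the damping is large enough for the initial states, the motion is collision-free and obeys an ultimate bound independent of those states. For every damping gain, however, some inertia matrices and time-varying weights admit an unbounded solution. We then ask when the group can be brought to rest inside the intersection, with mutual distances at least the sensing radius $R$, from every collision-free state and uniformly on compact sets of such states. A distributed dynamic law does this exponentially, with any positive damping, if the width of the intersection exceeds $(n-1)R$. No continuous feedback, even a centralized one, does it if the width is smaller. A memoryless law, with damping above a bound independent of the initial state, succeeds if the intersection contains a ball of radius greater than $(n-1)(n-\frac12)R$. In the worst case over local sets and graphs, this radius is optimal among memoryless laws of the usual additive form, and asymptotically optimal among all local, locally Lipschitz memoryless laws.
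\end{abstract}

\section{Introduction}

In set aggregation, each agent of a network knows one convex set, and the group has to reach the intersection of all these sets. For first-order agents, projected consensus solves the problem over switching graphs \cite{NOP,SJH,GS}. The analysis rests on one fact: the distance to a common feasible point is a Lyapunov function for every graph. Mechanical agents have inertia and must keep apart. Repulsion destroys this Lyapunov function, and their mechanical energy can increase at every switch.

For Lagrangian networks, model-independent consensus over a fixed graph was established in \cite{Ren}. Switching graphs were treated by adaptive and dynamic feedback in \cite{LH,Wang}, and by a semiglobal model-independent law with a dwell time in \cite{YAY}. These works do not address collisions. Attraction combined with singular repulsion has been analyzed through a fixed potential energy, for instance in \cite{Chen,BDT}.

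Meng, Yang, Shi, Dimarogonas, Hong and Johansson \cite{Meng} introduced set aggregation for Lagrangian systems; see also \cite{Meng17}. They handled switching graphs by canceling the dynamics, without collision avoidance. They handled collision avoidance on a fixed graph, with a bound on the distance to the target that depends on the initial energy. The combination was left open in \cite[Sec.~V-C]{Meng}. In their simulation the formation keeps oscillating, and they point out that even boundedness is unknown, for lack of a Lyapunov function that accounts for both the repulsion and the switching.

In this work we construct such a function. We then turn to the underlying objective and determine how large the target must be for the agents to come to rest inside it. Let $R$ be the sensing radius, and let $L=(n-1)R$ be the length of the group in single file. For undirected, uniformly jointly connected graphs, the contributions are the following.
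\begin{itemize}
\item The collision avoidance law of \cite{Meng} is semiglobally ultimately bounded under switching, and globally so for constant inertia and large damping. For linearly regular sets the ultimate distance to the target is $O(R)$, independently of the initial state (Theorem~\ref{thm:bdd}). No damping gain gives global boundedness for all Lagrangian systems (Proposition~\ref{pro:div}).
\item A memoryless model-free law with large damping brings the agents to rest inside the target, from every collision-free state, if the target contains a ball of radius greater than $(n-\frac12)L$ (Theorem~\ref{thm:static}). If auxiliary variables may be exchanged, width greater than $L$ suffices, with any positive damping (Theorem~\ref{thm:dyn}).
\item For convergence that is uniform on compact sets, the threshold $L$ is sharp for all continuous feedbacks and all convex targets. The threshold $(n-\frac12)L$ is sharp in the worst case for additive memoryless laws, and no memoryless law in the sense of Section~\ref{sec:nec} lowers it below $(n-2)L$ (Theorem~\ref{thm:nec}).
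\end{itemize}
Thus $n$ agents in $\R^m$ fit into a region of size $O(n^{1/m}R)$, but continuous feedback needs size of order $nR$, and memoryless feedback needs order $n^2R$.

Several tools come from elsewhere. Position--momentum cross terms are classical, and Herzog and Mattingly \cite{HM} adapted such terms to singular potentials in Langevin dynamics. Our cross term uses the sum-of-norms clustering map \cite{Hocking,Lindsten}, which to our knowledge has not been used for this purpose. Topological limits on continuous navigation go back at least to \cite{KR}. Baryshnikov, Bubenik and Kahle \cite{BBK} for boxes, and Alpert \cite{Alpert} for balls, showed that a straight chain is the first balanced configuration of hard spheres, and related such chains to the topology of the configuration space. Their results are the static counterpart of our threshold $L$. To treat arbitrary convex targets we use a covering lemma of Akopyan, Karasev and Petrov \cite{AKP}.

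Section~\ref{sec:prim} contains the preliminaries and the problem. Section~\ref{sec:approx} treats the law of \cite{Meng}. Sections~\ref{sec:static} and \ref{sec:dyn} give the two laws for exact aggregation, Section~\ref{sec:nec} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prim}

\subsection{Convex analysis}

We write $\B(y,\sigma)$ for a closed Euclidean ball, and $\B_\sigma=\B(0,\sigma)$. For a nonempty closed convex set $\cS$, let $P_\cS$ be the projection onto $\cS$ and $\|x\|_\cS=\|x-P_\cS(x)\|$. Recall that $\nabla\frac12\|x\|_\cS^2=x-P_\cS(x)$, that $(x-P_\cS(x))\T(y-P_\cS(x))\le0$ for $y\in\cS$, and that $P_\cS$ is firmly nonexpansive. The second fact gives, for $\sigma\ge0$,
\begin{equation}\label{eq:margin}
(x-y)\T(x-P_\cS(x))\ge(\|x\|_\cS+\sigma)\|x\|_\cS\qquad\text{if }\B(y,\sigma)\subseteq\cS .
\end{equation}
The width of a compact convex set is $\wid\cS=\min_{\|u\|=1}\max_{x,y\in\cS}u\T(x-y)$. Comparing support functions shows that $\B_{\wid\cS}\subseteq\cS-\cS$. Hence $\cS$ contains a translate of every segment of length at most $\wid\cS$.

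\vspace{2mm}
\noindent{\bf Assumption 1.} The sets $\X_1,\dots,\X_n\subseteq\R^m$ are closed and convex, with nonempty bounded intersection $\X_0$.
\vspace{2mm}

The next error bound is standard; compare \cite{GPR}. The case $\eta=0$ is called linear regularity.

\begin{lem}\label{lem:reg}
Under Assumption 1, for every $\eta>0$ there is $\kappa$ such that
\begin{equation}\label{eq:reg}
\|x\|_{\X_0}\le\kappa\max_{1\le i\le n}\|x\|_{\X_i}+\eta,\qquad x\in\R^m .
\end{equation}
If $\B(z,\rho)\subseteq\X_0$ with $\rho>0$, then \eqref{eq:reg} holds with $\eta=0$ and $\kappa=\diam\X_0/\rho$.
\end{lem}
\begin{IEEEproof}
The convex function $f=\max_i\|\cdot\|_{\X_i}$ has a minimum $c>0$ on the compact set $\{\|x\|_{\X_0}=\eta\}$. Convexity along the segment from $P_{\X_0}(x)$ to $x$ gives $f(x)\ge c\|x\|_{\X_0}/\eta$ when $\|x\|_{\X_0}\ge\eta$.

For the second claim, let $s=f(x)>0$ and $y=(\rho x+sz)/(\rho+s)$. For each $i$, the point $y$ is a convex combination of $P_{\X_i}(x)$ and $z+\frac\rho s(x-P_{\X_i}(x))\in\B(z,\rho)$. So $y\in\X_0$, and $\|x-y\|=\frac s\rho\|y-z\|$.
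\end{IEEEproof}

\subsection{Graph theory}

Communication among the agents $1,\dots,n$ is described by weights $a_{ij}(t)$. The neighbor set of agent $i$ is $\mathcal N_i(t)=\{j\ne i:a_{ij}(t)>0\}$.

\vspace{2mm}
\noindent{\bf Assumption 2.} The weights $a_{ij}=a_{ji}$ are measurable, with values in $[0,a^*]$. There are $T,\delta>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a connected graph.
\vspace{2mm}

This includes the uniformly jointly connected graphs of \cite{Meng} and requires no dwell time. We call $[t,t+T]$ a window. Put $\Lambda=1+na^*$. If $G=(G_1,\dots,G_n)$ with $G_i=e_i+\sum_{j\ne i}a_{ij}e_{ij}$ and $e_{ji}=-e_{ij}$, then
\begin{equation}\label{eq:cs}
\|G\|^2\le\Lambda\Big(\sum_i\|e_i\|^2+\sum_{i<j}a_{ij}\|e_{ij}\|^2\Big).
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to $y\T G=\sum_iy_i\T e_i+\sum_{i<j}a_{ij}(y_i-y_j)\T e_{ij}$, and use $\sum_{i<j}\|y_i-y_j\|^2\le n\|y\|^2$.

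\subsection{Problem Definition}

Let $n,m\ge2$. Agent $i$ knows $\X_i$ and has dynamics
\begin{equation}\label{eq:lag}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i,\qquad q_i\in\R^m .
\end{equation}
Here $M_i$ is symmetric and $C^1$, $C_i$ is locally Lipschitz, and the usual properties hold with constants $m_1,m_2>0$ and $k_C\ge0$:
\[
m_1I\le M_i\le m_2I,\qquad \dot M_i=C_i+C_i\T,\qquad \|C_i(q_i,\dot q_i)\|\le k_C\|\dot q_i\| .
\]
Symbols without an index denote stacked vectors and block diagonal matrices. We write $v=\dot q$, $p=Mv$ and $q_{ij}=q_i-q_j$.

Let $0<r<R$ be the safety radius and the sensing radius, and recall that $L=(n-1)R$. The collision-free set is $\F=\{q:\|q_{ij}\|>r\text{ for all }i\ne j\}$. The repulsive force of \cite{Meng} is $-\nabla W$, where
\[
W(q)=\sum_{i<j}w(\|q_{ij}\|),\qquad w(s)=\Big(\frac{\max\{R^2-s^2,0\}}{s^2-r^2}\Big)^2 .
\]
Its strength will be measured by $\Gamma(q)=\sum_{i<j}\|q_{ij}\|\,|w'(\|q_{ij}\|)|$. On $(r,R)$ we have
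\begin{equation}\label{eq:wprime}
w'(s)=-\frac{4s(R^2-r^2)}{(s^2-r^2)^2}\sqrt{w(s)} .
\end{equation}
Consequently, with a constant $c_w=c_w(r,R)$,
\begin{equation}\label{eq:W}
W\le\Gamma,\qquad W\le c_w\Gamma^2,\qquad\|\nabla W\|\le2\Gamma/r .
\end{equation}

\begin{defn}\label{def:exact}
A control law achieves \emph{exact aggregation} if
\begin{enumerate}
\item every solution with $q(0)\in\F$ exists for all $t\ge0$ and satisfies $q(t)\in\F$;
\item every such solution converges to a state $(q^\infty,0)$ with $q_i^\infty\in\X_0$ and $\|q^\infty_{ij}\|\ge R$ for all $i\ne j$;
\item the convergence is uniform over compact sets of initial states in $\F\times\R^{nm}$.
\end{enumerate}
The limit may depend on the initial state. Internal controller states, if any, start from fixed values.
\end{defn}

\begin{remark}
Definition~\ref{def:exact} allows no exceptional initial states, so it excludes even unstable deadlocks. Item 3 is the uniformity familiar from global asymptotic stability.
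\end{remark}

\subsection{Basic estimates}

Each of the three laws below has the form $\tau=-kv-G-\nabla W$ with $k>0$, where $G$ collects the target and coordination terms. Put $E=\frac12v\T Mv+W$. Since $\dot M=C+C\T$,
\begin{equation}\label{eq:basic}
\dot E=-k\|v\|^2-v\T G,\qquad \dot p=C\T v-kv-G-\nabla W .
\end{equation}
Time derivatives are understood almost everywhere. If $\nabla\Psi$ is $\lambda$-Lipschitz, the second identity gives
\begin{equation}\label{eq:cross}
\frac{d}{dt}\big(k\Psi(q)+\nabla\Psi\T p\big)\le\big(\lambda m_2+k_C\|\nabla\Psi\|\big)\|v\|^2-\nabla\Psi\T(G+\nabla W).
\end{equation}
The comparison lemma applied to $(v\T Mv)^{1/2}$ gives
\begin{equation}\label{eq:vel}
\|v(t)\|\le\sqrt{\frac{m_2}{m_1}}\,e^{-kt/m_2}\|v(0)\|+\frac1{m_1}\int_0^te^{-k(t-s)/m_2}\|G+\nabla W\|\,ds .
\end{equation}

For $z\in\R^m$ write $\z=(z,\dots,z)$, and define
\[
\Delta(q)=\min_{z\in\X_0}\|q-\z\|,\qquad U(t,q)=\frac12\sum_i\|q_i\|_{\X_i}^2+\frac12\sum_{i<j}a_{ij}(t)\|q_{ij}\|^2 .
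\]
By \eqref{eq:margin} and \eqref{eq:cs},
\begin{equation}\label{eq:U}
(q-\z)\T\nabla U\ge2U\quad(z\in\X_0),\qquad\|\nabla U\|^2\le2\Lambda U .
\end{equation}

\begin{lem}\label{lem:win}
Let Assumptions 1 and 2 and \eqref{eq:reg} hold. There is $c_1=c_1(n,T,\delta,\kappa)$ such that every absolutely continuous curve $q$ on a window $I$ satisfies
\[
\max_I\Delta(q)^2\le c_1\Big(\int_I\big(U+\|\dot q\|^2\big)+\eta^2\Big).
\]
\end{lem}
\begin{IEEEproof}
Let $J$ be the integral. Each $\|q_i\|^2_{\X_i}$ is at most $2J/T$ somewhere in $I$. For each edge with $\int_Ia_{ij}\ge\delta$, the value $\|q_{ij}\|^2$ is at most $2J/\delta$ somewhere in $I$. These edges form a connected graph, and $q$ moves by at most $\sqrt{TJ}$ in $I$. So all $\|q_{ij}\|$ and all $\|q_1\|_{\X_j}$, $j\ge1$, are $O(\sqrt J)$ throughout $I$. Now apply \eqref{eq:reg} to $q_1$.
\end{IEEEproof}

\section{Approximate aggregation over switching communication graphs}\label{sec:approx}

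The law for which \cite{Meng} leaves boundedness open is
\begin{equation}\label{eq:law1}
\tau_i=\underbrace{-k\dot q_i}_{\tau_i^v}\ \underbrace{-(q_i-P_{\X_i}(q_i))}_{\tau_i^s}\ \underbrace{-\sum_{j\in\mathcal N_i(t)}a_{ij}(t)q_{ij}}_{\tau_i^{in}}\ \underbrace{-\nabla_{q_i}W}_{\tau_i^a}.
\end{equation}
The four terms provide damping, target tracking, coordination and collision avoidance. Here $G=\nabla U$.

The natural choice $\Psi=\frac12\|q-\z\|^2$ puts the term $+\Gamma$ on the right of \eqref{eq:cross}. Near a collision this term is much larger than the energy. We first show that a bounded correction of $\nabla\Psi$ reverses its sign.

\subsection{A function that decreases under repulsion}

Consider the compact convex set
\[
\mathcal Z=\Big\{b\in\R^{nm}:\ b_i=\sum_{j\ne i}u_{ij},\ \ u_{ij}=-u_{ji}\in\B_{R/2}\Big\},
\]
and put $b(q)=P_{\mathcal Z}(q)$. Then $\|b_i\|\le L/2$ and $\|b\|\le\beta:=\sqrt n\,L/2$. The point $q-b(q)$ minimizes $\frac12\|y-q\|^2+\frac R2\sum_{i<j}\|y_i-y_j\|$ over $y$, so it is the output of sum-of-norms clustering \cite{Hocking,Lindsten}. It is used only in the analysis. For $z\in\R^m$ and $0<\theta\le1$, define
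\[
\Psi_z(q)=\frac12\|q-\z\|^2-\frac{1+\theta}2\big(\|q\|^2-\|q\|_{\mathcal Z}^2\big),\qquad Y_z(q)=\nabla\Psi_z(q)=q-\z-(1+\theta)b(q).
\]

\begin{lem}\label{lem:Y}
The map $Y_z$ is $1$-Lipschitz, and
\begin{equation}\label{eq:key}
Y_z\T\nabla W=\theta\,\Gamma\quad\text{on }\F .
\end{equation}
Moreover, with $x=\|q-\z\|$, we have $\|Y_z\|\le x$ and $x^2/4-4\beta^2\le\Psi_z\le x^2/2$.
\end{lem}
\begin{IEEEproof}
Let $y=q-b(q)$, and represent $b(q)$ by vectors $u_{ij}$. The point $b(q)$ maximizes $y\T b=\sum_{i<j}(y_i-y_j)\T u_{ij}$ over $\mathcal Z$. Hence each $u_{ij}$ maximizes $(y_i-y_j)\T u$ over $\B_{R/2}$. In particular, for $l\ne i,j$,
\[
(y_i-y_l)\T(u_{il}-u_{jl})\ge0,\qquad (y_j-y_l)\T(u_{jl}-u_{il})\ge0 .
\]
Their sum is $(y_i-y_j)\T(u_{il}-u_{jl})\ge0$. Since $q_{ij}=y_i-y_j+2u_{ij}+\sum_{l\ne i,j}(u_{il}-u_{jl})$, we obtain
\[
(y_i-y_j)\T q_{ij}\ge\|y_i-y_j\|^2+R\|y_i-y_j\| .
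\]
Thus $\|q_{ij}\|\le R$ forces $y_i=y_j$, that is, $b_i-b_j=q_{ij}$. Every repelling pair therefore satisfies $(Y_z)_i-(Y_z)_j=-\theta q_{ij}$. As $w'\le0$, this proves \eqref{eq:key}.

Firm nonexpansiveness of $b$ gives
\[
\|Y_z(q)-Y_z(q')\|^2\le\|q-q'\|^2-(1-\theta^2)\|b(q)-b(q')\|^2 .
\]
The set $\mathcal Z$ contains $0$ and is orthogonal to $\z$. Hence $Y_z(\z)=0$, and so $\|Y_z\|\le x$. For the same reason,
\[
\tfrac12(\|q\|^2-\|q\|_{\mathcal Z}^2)=\max_{b\in\mathcal Z}\big(b\T(q-\z)-\tfrac12\|b\|^2\big)\in[0,\beta x].
\]
The bounds on $\Psi_z$ follow from $2\beta x\le x^2/4+4\beta^2$.
\end{IEEEproof}

\subsection{Ultimate boundedness}

\begin{them}\label{thm:bdd}
Let Assumptions 1 and 2 hold, and let $\kappa,\eta\ge0$ satisfy \eqref{eq:reg}. For every $H_0>0$ there is $k_0$ with the following property. If $k\ge k_0$, every solution of \eqref{eq:lag}, \eqref{eq:law1} with $q(0)\in\F$ and $E(0)+\Delta(q(0))^2\le H_0$ stays in a compact subset of $\F\times\R^{nm}$ for all $t\ge0$, and
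\[
\limsup_{t\to\infty}\big(E+\Delta(q)^2\big)\le c\,(R^2+\eta^2),\qquad\limsup_{t\to\infty}\|\dot q\|\le c'/k .
\]
The constant $c$ depends only on $n,a^*,T,\delta,\kappa$, and $c'$ is independent of $k$ and $H_0$. If $k_C=0$, then $k_0$ is independent of $H_0$.
\end{them}
\begin{IEEEproof}
Take $\theta=1$ and consider
\[
V=\min_{z\in\X_0}V_z,\qquad V_z=\frac E{2\Lambda}+\Psi_z(q)+\frac1kY_z(q)\T p+4\beta^2 .
\]
Let $\bar V$ be a level, independent of $k$, to be fixed below, and require
\begin{equation}\label{eq:k0}
k^2\ge16\Lambda\big(1+m_2+k_C\sqrt{\bar V}\big).
\end{equation}
Write $x=\|q-\z\|$. Since $\|p\|^2\le2m_2E$, we have $|Y_z\T p|/k\le x^2/8+E/(4\Lambda)$. By Lemma~\ref{lem:Y},
\begin{equation}\label{eq:sand}
\frac E{4\Lambda}+\frac{x^2}8\le V_z\le E+x^2+4\beta^2 .
\end{equation}
From \eqref{eq:U},
\[
\frac k{2\Lambda}\|v\|\|\nabla U\|\le\frac{k^2}{4\Lambda}\|v\|^2+\frac U2,\qquad Y_z\T\nabla U\ge2U-2\beta\sqrt{2\Lambda U}\ge\frac32U-4\Lambda\beta^2 .
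\]
Together with \eqref{eq:basic}, \eqref{eq:cross} and \eqref{eq:key}, these give
\[
k\dot V_z\le-\Big(\frac{k^2}{4\Lambda}-m_2-k_Cx\Big)\|v\|^2-U-\Gamma+4\Lambda\beta^2 .
\]
The function $V_z$ depends on $z$ only through $\frac12\|\z\|^2-\z\T(q+p/k)$, so the exceptional null set of times can be chosen independently of $z$. Also, $V$ is locally Lipschitz in time. Hence $\dot V=\dot V_z$ almost everywhere for a minimizing $z$, and this $z$ has $x^2\le8V$. As long as $V\le\bar V$, \eqref{eq:k0} and $W\le\Gamma$ therefore yield
\begin{equation}\label{eq:diss}
k\dot V\le-S+4\Lambda\beta^2,\qquad S:=\|v\|^2+U+E .
\end{equation}

Let $I=[t,t+T]$ be a window on which $V\le\bar V$. Since $k\ge1$, we have $V(t+T)\le V(s)+4\Lambda\beta^2T$ for $s\in I$. Average this over $s$, and use $V\le E+\Delta^2+4\beta^2$ and Lemma~\ref{lem:win}. The result is
\[
V(t+T)\le(T^{-1}+c_1)\int_IS+c_1\eta^2+4\beta^2(1+\Lambda T).
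\]
Put $c_2=(T^{-1}+c_1)^{-1}$ and $B=c_1\eta^2+4\beta^2(1+\Lambda T+\Lambda T/c_2)$. Integrating \eqref{eq:diss} gives $k(V(t+T)-V(t))\le-c_2(V(t+T)-B)$, that is,
\begin{equation}\label{eq:contr}
V(t+T)-B\le\frac{V(t)-B}{1+c_2/k}.
\end{equation}

Now fix $\bar V=\max\{H_0+4\beta^2,B\}+4\Lambda\beta^2T+1$. On any interval $[0,t]$ where $V\le\bar V$, \eqref{eq:diss} and \eqref{eq:contr} show that $V\le\bar V-1$. So $V$ never reaches $\bar V$. By \eqref{eq:sand}, the solution stays in a compact subset of $\F\times\R^{nm}$ and exists for all time.

Iterating \eqref{eq:contr} gives $\limsup V\le B+4\Lambda\beta^2T$, and the first bound follows from \eqref{eq:sand}. That bound controls $\limsup\|\nabla U+\nabla W\|$ independently of $k$ and $H_0$, so the second follows from \eqref{eq:vel}. If $k_C=0$, condition \eqref{eq:k0} does not involve $\bar V$.
\end{IEEEproof}

\subsection{Discussions on global boundedness}

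The dependence of $k_0$ on the initial state cannot be removed, even for nearly constant inertia and a graph that is connected at all times. The weight below is continuous and bounded away from zero, as the model of \cite{Meng} permits.

\begin{pro}\label{pro:div}
Let $n=2$, $m=4$ and $\X_1=\X_2=\{0\}$. For all $k,a^*,\varepsilon>0$ there are a smooth periodic weight $a_{12}(t)\in[a^*/4,3a^*/4]$ and smooth inertia matrices $M_i=\mu_i(q_i)I$, with $|\mu_i-1|+\|\nabla\mu_i\|\le\varepsilon$ everywhere, such that the Euler--Lagrange equations under \eqref{eq:law1} have a solution whose positions and velocities grow exponentially.
\end{pro}
\begin{IEEEproof}
We construct a growing curve that satisfies the energy balance, and then choose the inertia to supply the missing normal force.

Put $s=\omega t$, $a_{12}=a(s)=\frac{a^*}4(2-\cos s)$ and $\alpha(s)=2+\sin s$. Let $\zeta$ be the $2\pi$-periodic solution of
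\[
\zeta'+\gamma\zeta=f:=-2a(\alpha'+\gamma\alpha)-\gamma\omega^{3/2}-2k\omega^{1/2}.
\]
The mean of $-2a\alpha'$ is $a^*/4$. So for small $\gamma,\omega>0$ the function $f$ is uniformly bounded and has mean at least $a^*/8$. Then $\zeta$ has mean at least $a^*/(8\gamma)$, while $|\zeta'|\le2\max|f|$. Fix $\gamma$ so small that $\zeta\ge5$ for all small $\omega$. For large $A$ define
\[
x(t)=y\,\big(\sqrt\alpha\cos\varphi,\ \sqrt\alpha\sin\varphi,\ \sqrt{\zeta-\alpha-1},\ 1\big),\qquad y=Ae^{\gamma s/2}.
\]
We have $\|\dot x\|^2=y^2(\alpha\dot\varphi^2+\omega^2g(s))$, where $g$ is smooth, periodic and bounded uniformly in $\omega$. Fix $\omega$ small and set $\dot\varphi=((\omega^{3/2}-\omega^2g)/\alpha)^{1/2}>0$. Then $\|\dot x\|^2=\omega^{3/2}y^2$.

Let $J=\operatorname{diag}(-1,-1,1,1)$, $q_1=x$ and $q_2=Jx$. For $t\ge0$ we have $\|q_{12}\|\ge2A>R$, so there is no repulsion. The residual $e=\ddot x+k\dot x+x+a(x-Jx)$ is normal to the curve, because
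\[
2e\T\dot x=\omega y^2\big[\gamma\omega^{3/2}+2k\omega^{1/2}+\zeta'+\gamma\zeta+2a(\alpha'+\gamma\alpha)\big]=0 .
\]
Put $\nu=2e/\|\dot x\|^2$, and let $\bar\nu$ consist of its first three components. Write the curve as a graph $x=(\bar x(y),y)$. Each time derivative of $x$ or $e$ is $O(y)$, and $\dot y=\gamma\omega y/2$. Hence $d\bar x/dy=O(1)$, $\nu=O(1/y)$ and $d\nu/dy=O(1/y^2)$, uniformly in $A$.

Choose a smooth $\chi_1$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Choose a smooth compactly supported $\chi_2$ on $\R^3$ equal to $1$ near $0$. Define
\[
\mu_1(\xi,y)=1+\chi_1(y-A)\,\chi_2(\xi-\bar x(y))\,\bar\nu(y)\T(\xi-\bar x(y)),\qquad\mu_2=\mu_1\circ J,
\]
where $\mu_1=1$ for $y\le A-2$. Then $|\mu_i-1|+\|\nabla\mu_i\|=O(1/A)$. On the curve, for $t\ge0$, we have $\mu_1=1$ and $\nabla\mu_1=\nu$, since $\nu\T\dot x=0$. The Euler--Lagrange expression of agent 1 is therefore
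\[
\mu_1\ddot x+(\nabla\mu_1\T\dot x)\dot x-\tfrac12\|\dot x\|^2\nabla\mu_1=\ddot x-e=\tau_1 .
\]
The equation of agent 2 follows by symmetry. The matrices $C_i=\frac12[(\nabla\mu_i\T v_i)I+v_i\nabla\mu_i\T-\nabla\mu_iv_i\T]$ have the properties listed after \eqref{eq:lag}.
\end{IEEEproof}

\section{Exact aggregation with memoryless control}\label{sec:static}

To bring the group to rest inside $\X_0$, we make three changes to \eqref{eq:law1}. The attraction gets a dead zone of radius $D>L$, each local set is shrunk, and the target and coordination forces are saturated. Define the closed convex sets $\X_i^-$ and the maps $g_\cS$ by
\[
\X_i^-=\{x:\B(x,(n-1)D)\subseteq\X_i\},\qquad g_\cS(x)=\frac{x-P_\cS(x)}{\max\{1,\|x\|_\cS\}} .
\]
The control law is
\begin{equation}\label{eq:law2}
\tau_i=\underbrace{-k\dot q_i}_{\tau_i^v}\ \underbrace{-g_{\X_i^-}(q_i)}_{\tau_i^s}\ \underbrace{-\sum_{j\in\mathcal N_i(t)}a_{ij}(t)\,g_{\B_D}(q_{ij})}_{\tau_i^{in}}\ \underbrace{-\nabla_{q_i}W}_{\tau_i^a}.
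\end{equation}
In this section we suppose that, for some center $z$ unknown to the agents,
\begin{equation}\label{eq:room}
\B(z,\rho)\subseteq\X_0,\qquad D>L,\qquad \rho>(n-1)D+L/2 .
\end{equation}
A suitable $D$ exists precisely when $\rho>(n-\frac12)L$.

Choose $\theta\in(0,1]$ and $\sigma>0$ with $(1+\theta)L+\sigma\le D$ and $(1+\theta)L/2+\sigma\le\rho-(n-1)D$. Write $\Psi=\Psi_z$ and $Y=Y_z$. Abbreviate
\[
g_i=g_{\X_i^-}(q_i),\quad g_{ij}=g_{\B_D}(q_{ij}),\quad d_i=\|q_i\|_{\X_i^-},\quad d_{ij}=\|q_{ij}\|_{\B_D},
\]
and put
\[
\Phi=\sum_i\|g_i\|+\sum_{i<j}a_{ij}\|g_{ij}\|,\qquad\Omega=\sum_i(d_i+\sigma)\|g_i\|+\sum_{i<j}a_{ij}(d_{ij}+\sigma)\|g_{ij}\| .
\]
Then $\|G\|\le2\Phi$ and $\Phi\le\bar\Phi:=n+n^2a^*$.

The configuration $\tilde q=q-Y(q)=\z+(1+\theta)b(q)$ satisfies $\B(\tilde q_i,\sigma)\subseteq\X_i^-$ and $\B(\tilde q_i-\tilde q_j,\sigma)\subseteq\B_D$. Applying \eqref{eq:margin} term by term gives
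\begin{equation}\label{eq:YG}
Y\T G\ge\Omega\ge\sigma\Phi .
\end{equation}
By \eqref{eq:key} and \eqref{eq:YG}, the target, coordination and repulsive forces all push $\Psi$ down in proportion to their magnitudes, whatever the graph is.

\subsection{Convergence of each solution}

\begin{pro}\label{pro:conv}
Let Assumptions 1 and 2 and \eqref{eq:room} hold. There is $k_1$, depending only on $n$, $R$, $D$, $\rho$, $\diam\X_0$, $a^*$, $T$, $\delta$, $m_2$ and $k_C$, such that for $k\ge k_1$ the law \eqref{eq:law2} satisfies items 1 and 2 of Definition~\ref{def:exact}. Moreover, $\int_0^\infty(\|\dot q\|+\|\tau\|)\,dt<\infty$.
\end{pro}
\begin{IEEEproof}
By \eqref{eq:basic}, $\dot E\le\bar\Phi^2/k$. This proves item 1.

To control the Coriolis term globally, we replace $\Psi$ by a function of linear growth,
\[
N=(4\Psi+16\beta^2+1)^{1/2},\qquad\nabla N=2Y/N .
\]
By Lemma~\ref{lem:Y}, $\|q-\z\|^2+1\le N^2\le2\|q-\z\|^2+16\beta^2+1$. Hence $\|\nabla N\|\le2$, and $\nabla N$ is $6$-Lipschitz. Put $c_0=6m_2+2k_C+1$ and
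\[
V=\frac{2c_0}kE+kN+\nabla N\T p .
\]
Since $|\nabla N\T p|\le2\sqrt{2m_2E}\le c_0E/k+k/3$, we have $V\ge c_0E/k+2kN/3$. From \eqref{eq:basic}, \eqref{eq:cross}, \eqref{eq:key} and \eqref{eq:YG},
\begin{align}
\dot V&\le-(c_0+1)\|v\|^2+\frac{2c_0}k\|v\|\|G\|-\frac{2(\Omega+\theta\Gamma)}N\notag\\
&\le-\|v\|^2-\frac{2\Omega}N-\frac{2\theta\Gamma}N+\frac{4c_0\bar\Phi}{k^2}\Phi .\label{eq:V2}
\end{align}

We claim that there is $c_3>0$, independent of $k$ and of the solution, such that on every window $I$
\begin{equation}\label{eq:claim}
\int_I\Big(\|v\|^2+\frac{2\Omega}N\Big)\ge c_3\int_I\Phi .
\end{equation}
Since $\int_I\Phi\le T\bar\Phi$, this is clear if $\int_I\|v\|^2\ge1/T$. Otherwise $q$ moves by at most $1$ in $I$. Consider all the functions $d_i$, and those $d_{ij}$ for which $\int_Ia_{ij}\ge\delta$. Let $d$ be the largest of their minima over $I$. Each of these functions is at most $d+2$ on $I$. By connectivity, all $\|q_{ij}\|$ and all $\|q_1\|_{\X_j}$, $j\ge1$, are at most $n(D+d+2)$. Lemma~\ref{lem:reg} then gives $N\le c_4(d+1)$ on $I$, where $c_4$ depends only on $n,R,D,\rho$ and $\diam\X_0$.

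Case I: $d\le1$. Then $2\Omega/N\ge\sigma\Phi/c_4$ on $I$.

Case II: $d>1$. The force belonging to the function that attains $d$ is saturated throughout $I$. Hence $\int_I\Omega\ge d\min\{T,\delta\}$, and $\int_I2\Omega/N\ge\min\{T,\delta\}/c_4$.

In both cases \eqref{eq:claim} follows. Let $k_1^2=8c_0\bar\Phi/c_3$. For $k\ge k_1$, \eqref{eq:V2} and \eqref{eq:claim} give
\[
V(t+T)-V(t)\le-\int_t^{t+T}\Big(\frac{c_3}2\Phi+\frac{2\theta\Gamma}N\Big).
\]
Since $\dot V$ is bounded above, $V$ is bounded. So $E$ and $N$ are bounded, and $\int_0^\infty(\Phi+\Gamma)<\infty$. By \eqref{eq:W} and \eqref{eq:vel}, $v$ is integrable and tends to zero. Hence $\tau$ is integrable, and $q$ converges to some $q^\infty\in\F$.

Let $\mathcal E_\infty$ be the set of edges with $\int_0^\infty a_{ij}=\infty$. It forms a connected graph by Assumption 2. The integrability of $\Phi+\Gamma$ forces
\begin{equation}\label{eq:limit}
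q_i^\infty\in\X_i^-,\qquad\|q_{ij}^\infty\|\ge R\quad(i\ne j),\qquad\|q_{ij}^\infty\|\le D\quad(\{i,j\}\in\mathcal E_\infty).
\end{equation}
Thus $q_i^\infty\in\B(q_j^\infty,(n-1)D)\subseteq\X_j$ for all $i$ and $j$.
\end{IEEEproof}

\subsection{Uniform convergence}

\begin{them}\label{thm:static}
Let Assumptions 1 and 2 hold, and let $\X_0$ contain a ball of radius $\rho>(n-\frac12)L$. Choose $D$ as in \eqref{eq:room} and $k\ge\max\{k_1,2\sqrt{\Lambda m_2}\}$. Then the law \eqref{eq:law2} achieves exact aggregation.
\end{them}
\begin{IEEEproof}
It remains to prove item 3. Fix a solution, with limit $q^*$. Put $Y^*=Y(q^*)$, $K=3(\|Y^*\|+1)$ and $\bar q=q^*-\varepsilon Y^*$, where $\varepsilon>0$ is small. Split $G=G^\infty+G^0$, where $G^0$ contains the edges outside $\mathcal E_\infty$. Then
\[
\|G^0\|\le\alpha(t):=2\sum_{\{i,j\}\notin\mathcal E_\infty}a_{ij}(t),
\]
and $\alpha$ is bounded and integrable.

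Let $q\in\F$ satisfy $\|q-q^*\|\le K\varepsilon$. Then $q-\bar q=(q-q^*)+\varepsilon Y(q)+e$ with $\|e\|\le K\varepsilon^2$. By \eqref{eq:limit}, \eqref{eq:margin} with $\sigma=0$, and \eqref{eq:cs}, we have $(q-q^*)\T G^\infty\ge\|G^\infty\|^2/\Lambda$. Since \eqref{eq:YG} holds term by term, $Y(q)\T G^\infty\ge\sigma\|G^\infty\|/2$. So for $K\varepsilon\le\sigma/2$,
\begin{equation}\label{eq:loc1}
(q-\bar q)\T G^\infty\ge\|G^\infty\|^2/\Lambda .
\end{equation}
A repelling pair has $\|q_{ij}\|<R\le\|q_{ij}^*\|$, which implies $2q_{ij}\T(q_{ij}-q_{ij}^*)\le\|q_{ij}-q_{ij}^*\|^2\le2K^2\varepsilon^2$. Hence $(q-q^*)\T\nabla W\ge-K^2\varepsilon^2\Gamma/r^2$. With \eqref{eq:W} and \eqref{eq:key}, for small $\varepsilon$,
\begin{equation}\label{eq:loc2}
(q-\bar q)\T\nabla W\ge\big(\theta\varepsilon-K^2\varepsilon^2/r^2-2K\varepsilon^2/r\big)\Gamma\ge0 .
\end{equation}

Since $k^2\ge4\Lambda m_2$, we have
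\[
V_\varepsilon:=\frac E\Lambda+\frac12\|q-\bar q\|^2+\frac1k(q-\bar q)\T p\ \ge\ \frac E{2\Lambda}+\frac14\|q-\bar q\|^2 .
\]
Combine \eqref{eq:basic}, \eqref{eq:cross}, \eqref{eq:loc1} and \eqref{eq:loc2} with $k\|v\|\|G\|\le\frac{k^2}2\|v\|^2+\|G^\infty\|^2+\alpha^2$. For small $\varepsilon$, every solution satisfies, while $\|q-q^*\|\le K\varepsilon$,
\[
k\dot V_\varepsilon\le-\Big(\frac{k^2}{2\Lambda}-m_2-k_C\|q-\bar q\|\Big)\|v\|^2+\alpha^2+\alpha\|q-\bar q\|\le\alpha^2+\alpha .
\]
Along the fixed solution, $V_\varepsilon\to\varepsilon^2\|Y^*\|^2/2$. So there is $t_1$ with
\[
V_\varepsilon(t_1)+\frac1k\int_{t_1}^\infty(\alpha^2+\alpha)<(K\varepsilon/3)^2 .
\]
By continuous dependence, the same holds for all initial states in a neighborhood of the given one. The inequality $V_\varepsilon<(K\varepsilon/3)^2$ implies $\|q-q^*\|<K\varepsilon$, so it persists for all $t\ge t_1$.

After time $t_1$, all these solutions are therefore within $O(\varepsilon)$ of $(q^*,0)$, and hence of their own limits. Since $\varepsilon$ is arbitrarily small, a finite covering argument proves item 3.
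\end{IEEEproof}

\section{Exact aggregation with exchanged variables}\label{sec:dyn}

Suppose now that neighbors can exchange auxiliary variables. The agents use them to agree on a polytope inside $\X_0$ that is wide enough to exclude deadlock.

Let $L<\ell<\wid\X_0$ and $L<\ell'<\ell$. Choose finitely many unit vectors $u_l$ such that $\ell\max_lu_l\T u\ge\ell'$ for every unit vector $u$. For each $l$, agent $i$ forms the set $\X_i^l=\X_i\cap(\X_i-\ell u_l)$ and runs the projected consensus flow of \cite{SJH},
\begin{equation}\label{eq:obs}
\dot\xi_i^l=-(\xi_i^l-P_{\X_i^l}(\xi_i^l))-\sum_{j\in\mathcal N_i(t)}a_{ij}(t)(\xi_i^l-\xi_j^l),
\end{equation}
from an arbitrary fixed initial value. Let $\Q_i(t)$ be the convex hull of the points $\xi_i^l(t)$ and $\xi_i^l(t)+\ell u_l$ over all $l$. The control law is
\begin{equation}\label{eq:law3}
\tau_i=\underbrace{-k\dot q_i}_{\tau_i^v}\ \underbrace{-(q_i-P_{\Q_i(t)}(q_i))}_{\tau_i^s}\ \underbrace{-\nabla_{q_i}W}_{\tau_i^a}.
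\end{equation}
The design uses neither bounds on the models nor the constants of Assumption 2.

\begin{lem}\label{lem:PL}
Let $\Q$ be compact and convex with $\wid\Q>L$, and put $H(q)=\frac12\sum_i\|q_i\|_\Q^2+W(q)$. For every compact subset of $\F$ there is $c>0$ such that $c^{-1}H\le\|\nabla H\|^2\le cH$ on that subset.
\end{lem}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:wprime}. For the lower bound, choose $\theta>0$ with $\vartheta:=(1+\theta)L/\wid\Q<1$. Join $i$ and $j$ when $\|q_{ij}\|<R$, and consider one connected component.

We follow the covering idea of \cite[Lemma 3.8]{AKP}. Take a spanning tree of the component. The dilated points $(1+\theta)q_i$ lie in a translate of the Minkowski sum of its dilated edges. There are at most $n-1$ edges, and each lies in a translate of $\frac\vartheta{n-1}\Q$. So the dilated points lie in a translate of $\vartheta\Q$.

Now $\Q=\vartheta\Q+(1-\vartheta)\Q$, and $(1-\vartheta)\Q$ contains a ball of some radius $\sigma>0$. A common translation therefore takes the dilated points to points $\tilde q_i$ with $\B(\tilde q_i,\sigma)\subseteq\Q$. Do this for every component. Each repelling pair has $\tilde q_i-\tilde q_j=(1+\theta)q_{ij}$, so \eqref{eq:margin} gives
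\[
(q-\tilde q)\T\nabla H\ge\sigma\sum_i\|q_i\|_\Q+\theta\Gamma .
\]
The factor $\|q-\tilde q\|$ is bounded on compact sets. By \eqref{eq:W}, the right side is at least a positive constant times $\sqrt H$.
\end{IEEEproof}

\begin{them}\label{thm:dyn}
Let Assumptions 1 and 2 hold, and let $L<\ell<\wid\X_0$. For every $k>0$, the law \eqref{eq:obs}, \eqref{eq:law3} achieves exact aggregation. The convergence is exponential, with constants that are uniform on each compact set of initial states.
\end{them}
\begin{IEEEproof}
Fix $l$ and put $\lambda=\ell/\wid\X_0<1$. The set $\lambda\X_0$ contains a translate of the segment $[0,\ell u_l]$, and $\X_0=\lambda\X_0+(1-\lambda)\X_0$. So the bounded set $\bigcap_i\X_i^l$ contains a translate of $(1-\lambda)\X_0$ and has nonempty interior. Lemmas~\ref{lem:reg} and \ref{lem:win} thus apply to the family $(\X_i^l)_i$ with $\eta=0$.

Define $U$ and $\Delta$ for this family, so that \eqref{eq:obs} reads $\dot\xi^l=-\nabla U$. By \eqref{eq:U}, $\frac d{dt}\|\xi^l-\z\|^2\le-4U$ for every $z\in\bigcap_i\X_i^l$. Taking the nearest $z$ at time $t$ and using Lemma~\ref{lem:win}, we get
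\[
\Delta^2(t+T)\le\Delta^2(t)-4\int_t^{t+T}U,\qquad\Delta^2(t)\le c_1(1+2\Lambda)\int_t^{t+T}U .
\]
Hence $\Delta$ decays exponentially. After time $t$, the vector $\xi^l$ stays within $\Delta(t)$ of that nearest point. So all $\xi_i^l$ converge exponentially to a common point of $\bigcap_i\X_i^l$.

It follows that all $\Q_i(t)$ converge to one polytope $\Q\subseteq\X_0$ with $\wid\Q\ge\ell'>L$. Their Hausdorff distances to $\Q$ are at most $h(t)=h_0e^{-\gamma t}$ for some $h_0,\gamma>0$. For $y=P_{\Q_i}(x)$ and $y'=P_\Q(x)$ we have
\[
(x-y)\T(y'-y)\le h\|x-y\|,\qquad(x-y')\T(y-y')\le h\|x-y'\| .
\]
Adding these gives $\|y-y'\|^2\le h(2\|x\|_\Q+h)$. With $H$ as in Lemma~\ref{lem:PL}, we thus have
\[
\tau=-kv-\nabla H+f,\qquad\|f\|^2\le c\,e^{-\gamma t}(1+H).
\]
The energy $\mathcal H=\frac12v\T Mv+H$ satisfies $\dot{\mathcal H}\le-\frac k2\|v\|^2+\frac1{2k}\|f\|^2$. By Gronwall's inequality, all solutions starting in a given compact set stay in one compact subset of $\F\times\R^{nm}$.

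On that subset $\nabla H$ is bounded and Lipschitz. Therefore \eqref{eq:basic} gives
\[
\frac d{dt}(\nabla H\T p)\le c\|v\|^2-\frac12\|\nabla H\|^2+\|f\|^2 .
\]
Let $V=\mathcal H+\varepsilon\nabla H\T p$. For small $\varepsilon>0$, Lemma~\ref{lem:PL} gives $\mathcal H/2\le V\le2\mathcal H$ and $\dot V\le-c'V+c''e^{-\gamma t}$ with $c'>0$. So $\mathcal H$ and $v$ decay exponentially, and $q$ converges exponentially to a zero of $H$. At such a point all $q_i$ lie in $\Q\subseteq\X_0$, and all mutual distances are at least $R$.
\end{IEEEproof}

\section{Necessary size of the target set}\label{sec:nec}

\subsection{Classes of control laws}

We call a law \emph{continuous} if closed-loop solutions are unique and $q(t)$ is jointly continuous in $t$ and the initial state. Such a law may be centralized, dynamic, time-varying and model-based. All three laws above are continuous.

We call a law \emph{memoryless} if it has the following properties.
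\begin{itemize}
\item The torque $\tau_i$ is a time-invariant function of $\X_i$, $q_i$, $\dot q_i$, the weights and labeled relative positions of the current neighbors, and the labeled relative positions of the agents closer than $R$.
\item If $\X_i=\R^m$, this function does not depend on the argument $q_i$. That is, an agent without target information has no preferred location.
\item For fixed sets and weights, $\tau$ is locally Lipschitz in the state.
\end{itemize}
A memoryless law is \emph{additive} if, for unit weights,
\[
\tau_i=\tau_i^v(\dot q_i)+\tau_i^s(q_i,\X_i)+\sum_{j\in\mathcal N_i(t)}\tau_{ij}^{in}(q_{ij})+\tau_i^a,
\]
where $\tau_i^v(0)=0$, $\tau_i^s(\cdot,\R^m)=0$, and $\tau_i^a=0$ when no agent is closer than $R$ to agent $i$. Both \eqref{eq:law1} and \eqref{eq:law2} are additive.

In a \emph{test instance of radius $\rho$}, each $\X_i$ is $\B_\rho$ or $\R^m$, and at least one is $\B_\rho$. The graph cycles through the edges of the complete graph or of a Hamiltonian path. Each edge is active alone, with unit weight, for one time unit, and each cycle ends with one time unit of the empty graph. There are finitely many such instances. They satisfy Assumptions 1 and 2 with $\X_0=\B_\rho$.

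\subsection{Lower bounds}

The first step is that a continuous law cannot avoid ending in single file. The proof uses the directions between consecutive agents, a standard device for configuration spaces; compare \cite{BBK,Alpert}.

\begin{lem}\label{lem:file}
Suppose that a continuous law achieves exact aggregation. For every unit vector $u$ and every ordering $i_1,\dots,i_n$ of the agents, some solution has a limit with
\[
q^\infty_{i_{l+1}}-q^\infty_{i_l}=s_lu,\qquad s_l\ge R,\qquad l=1,\dots,n-1 .
\]
\end{lem}
\begin{IEEEproof}
We may take $i_l=l$. Let $\mathcal M$ be the product of $n-1$ unit spheres of $\R^m$, and define $\pi:\F\to\mathcal M$ by $\pi(q)_l=(q_{l+1}-q_l)/\|q_{l+1}-q_l\|$. For $\omega\in\mathcal M$, start at rest from $q_1=0$ and $q_{l+1}=q_l+2^lR\omega_l$. All mutual distances are at least $2R$, so these initial states form a compact subset of $\F\times\R^{nm}$.

The maps $\omega\mapsto\pi(q(t;\omega))$ form a homotopy that starts at the identity. By item 3 of Definition~\ref{def:exact}, it extends continuously to $t=\infty$. So $\omega\mapsto\pi(q^\infty(\omega))$ has degree one on the closed connected oriented manifold $\mathcal M$, and is surjective. Take a preimage of $(u,\dots,u)$. Item 2 gives $s_l\ge R$.
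\end{IEEEproof}

\begin{them}\label{thm:nec}
Let Assumption 1 hold.
\begin{enumerate}
\item If a continuous law achieves exact aggregation, then $\wid\X_0\ge L$.
\item If a memoryless law achieves exact aggregation in all test instances of radius $\rho$, then $\rho\ge(n-2)L$.
\item If that law is additive, then $\rho\ge(n-\frac12)L$.
\end{enumerate}
\end{them}
\begin{IEEEproof}
By Lemma~\ref{lem:file}, $\X_0$ contains a segment of length at least $L$ in every direction. This proves item 1.

In a test instance, the torque at a limit state $(q^\infty,0)$ vanishes for every graph in the cycle. To see this, integrate $\dot p=C\T v+\tau$ over later and later unit intervals on which that graph is active. Conversely, a configuration in $\F$ at which all these torques vanish is a constant solution, so all its points must lie in $\B_\rho$. Note also that no agent is closer than $R$ to another at a limit.

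For item 2, take $\X_1=\B_\rho$, $\X_j=\R^m$ for $j\ge2$, and the complete cycle. Apply Lemma~\ref{lem:file} with agent 1 first, agent 2 last and any direction $u$. We obtain positions $q_1$ and $q_2=q_1+su$ with $s\ge L$. At rest in these positions, and with no agent closer than $R$, both agents have zero torque when isolated and when linked only to each other.

Choose a unit vector $u'$ orthogonal to $u$ with $q_2\T u'\ge0$. For $j=2,\dots,n-1$, apply the lemma with $j$ first, $j+1$ last and direction $u'$. This gives $s_j\ge L$ such that agents $j$ and $j+1$ have the same property at relative position $s_ju'$. It holds wherever the pair is placed, because $\X_j=\X_{j+1}=\R^m$. Put $q_{j+1}=q_j+s_ju'$. All mutual distances in the resulting configuration are at least $L\ge R$. It is therefore a constant solution for the cycle along the path $1,2,\dots,n$. Hence $\rho\ge q_n\T u'\ge(n-2)L$.

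For item 3, first take all $\X_i=\B_\rho$ and the complete cycle. At any limit, the empty graph gives $\tau_i^s(q_i^\infty,\B_\rho)=0$. The single edges then give $\tau_{ij}^{in}(q^\infty_{ij})=0$ for all $i\ne j$. In a single-file limit, one of the two end agents has norm at least $L/2$. Relabel so that this is agent 1, let $q_1$ be its position, and put $u=q_1/\|q_1\|$.

For $j=1,\dots,n-1$, Lemma~\ref{lem:file} with $j$ first and $j+1$ last gives $s_j\ge L$ such that
\[
\tau^{in}_{j,j+1}(-s_ju)=\tau^{in}_{j+1,j}(s_ju)=0 .
\]
Put $q_{j+1}=q_j+s_ju$. This configuration is a constant solution of the instance in which only $\X_1$ equals $\B_\rho$ and the cycle follows the path $1,\dots,n$. Hence $\rho\ge\|q_n\|\ge L/2+(n-1)L$.
\end{IEEEproof}

Item 1 matches Theorem~\ref{thm:dyn} for every convex target, apart from the case of equality. For $\rho>(n-\frac12)L$, Theorem~\ref{thm:static} provides one additive law that handles all the finitely many test instances, so item 3 is sharp too. By item 2, the optimal radius over all memoryless laws is $(1+O(1/n))\,n^2R$.

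\begin{remark}
If the limit distances are only required to be at least $r$, the width threshold becomes $(n-1)r$. Sufficiency follows from Theorem~\ref{thm:dyn} with the radius in $w$ reduced to a value just above $r$. Necessity follows from the proof of Lemma~\ref{lem:file}, since $\pi$ is defined whenever the agents are distinct.
\end{remark}

\section{Conclusions}\label{sec:con}

We studied set aggregation of Lagrangian systems with collision avoidance over undirected, uniformly jointly connected graphs. A Lyapunov function built from sum-of-norms clustering shows that the law of \cite{Meng} is semiglobally ultimately bounded, and an example rules out a global statement for general inertia. For exact aggregation, the threshold for continuous feedback is width $(n-1)R$. The worst-case threshold for additive memoryless feedback is an inscribed radius of $(n-1)(n-\frac12)R$. We have not decided the cases of equality, nor the exact constant for non-additive memoryless laws. The lower bounds do not apply to discontinuous feedback or to almost global convergence.

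\end{document}
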